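# Sharp limits for two-point Mahalanobis distances on sub-manifolds with application to nonlinear ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic diffusion methods estimate the distance between two hidden points of $\mathbb R^d$ from their images in $\mathbb R^D$ and the local covariances at those images. For $D=d$, the formula of Kushnir, Haddad and Coifman has relative error $O(h^2)$ at separation $h$ and is unaffected by linear recalibration of the sensors. We determine how far these properties can be combined for $D>d$, by any rule that uses only the two observations and their exact covariances. Over a small $C^3$ neighborhood of a mixing map, and all recalibrations with bi-Lipschitz constant $K\ge2$, the best worst-case error has order $h^2$ if every normal Hessian is invertible, and order $\min(1,K^2h^2)$ otherwise. The codimensions that allow the first case are determined by Radon–Hurwitz numbers. For generic maps we also find the best error in every $L^p$ mean. An explicit ridge rule attains all these orders. Finally, we give an example with two sources and four channels in which every smooth, localized, symmetric and nonnegative invariant two-point kernel mixes the sources at order at least $\sqrt\varepsilon$.

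## 1. Introduction

A recurring task in data analysis is to recover a few independent parameters $x\in\mathbb R^d$ from measurements $y=f(x)\in\mathbb R^D$, where $f$ is unknown and nonlinear. Singer and Coifman [1] treated parameters driven by Itô processes. The local covariance of the measurements is then $C=\nabla f\,\nabla f^T$, and averaging two inverse covariances gives an estimate of the hidden distance. Kushnir, Haddad and Coifman [2, Eq. (9)] invert the sum instead. For observations with difference $\Delta$ and covariances $C,C'$, they write

$$\rho:=2\Delta^T(C+C')^{-1}\Delta=|x'-x|^2+O(|\Delta|^4).\tag{1}$$

Their analysis of extendable independent component analysis (ICA) rests on (1). They also emphasize that the recovered parameters should not depend on the sensors. Formula (1) has an exact property of this kind: it does not change when $f$ is replaced by $Lf$ with $L$ invertible. This matters because their channels are phases in degrees and amplitudes in decibels, so the observable space has no preferred norm.

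The derivation of (1) inverts $C$ and therefore needs $D=d$, whereas applications have $D>d$. Later work uses pseudo-inverses [3]. The closest analysis is by Malik, Shen, Wu and Wu [4], who prove second-order accuracy of the formula of [1] with inverses truncated to rank $d$. Noisy covariances are studied in [5] and measure-valued data in [6]. These constructions use the norm of the observable space. Minimax bounds for geodesic distances from point samples, without hidden parameters, appear in [7]. We know of no earlier lower bound for estimates from two observations and their covariances.

We find the best order of accuracy of all such estimates, jointly in the separation, the bi-Lipschitz constant of the recalibration, and the two dimensions. Invariance and uniform accuracy on a neighborhood of mixing maps turn out to be compatible only in small codimension. For example, they are compatible for $d=2$ up to $D=4$, for $d=4$ up to $D=7$, and for odd $d$ only up to $D=d+1$. Beyond this range an invariant rule can still be accurate on average, but only up to $D=2d$. Our optimal rule remains accurate at separations $h\ll 1/K$ in all dimensions, whereas the truncated formulas can already fail at $h=1/K^2$.

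The dimension count comes from a theorem of Adams, Lax and Phillips [8]. The relative position of pairs of tangent planes, and its link with nonsingular bilinear maps, is studied in [9,10]. Our lower bounds use the classical method of indistinguishable pairs. The contribution is the construction of these pairs and of a rule that matches them.

Section 2 states the main theorem. Sections 3 and 4 prove its upper and lower bounds. Section 5 turns to the independent components, and the appendices contain the longer proofs.

## 2. Two-point rules under recalibration

**Problem definition.** Put $q=D-d\ge0$ and $J=\binom{I_d}{0}$. Fix a $C^3$ map $f_0$ from the closed unit ball of $\mathbb R^d$ to $\mathbb R^D$, with $f_0(0)=0$ and $\nabla f_0(0)=J$. Any immersion satisfies this normalization in suitable affine coordinates of $\mathbb R^D$. Let $\mathcal F$ consist of the maps $f$ with the same normalization and $\|f-f_0\|_{C^3}\le\delta$.

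The hidden points $0$ and $v$ produce the data

$$Z=(\Delta,C,C')=\big(f(v),\,JJ^T,\,J'J'^T\big),\qquad J'=\nabla f(v).$$

An invertible recalibration $L$ changes them to $LZ=(L\Delta,LCL^T,LC'L^T)$. A *two-point rule* is any Borel function $r$ of such triples with values in $[0,\infty]$. It is *invariant* if $r(LZ)=r(Z)$ for all $L$. For $2\le K\le\infty$, its error on a pair is

$$\ell(f,v)=\sup_{\|L\|,\|L^{-1}\|\le K}\ \min\Big\{1,\ \Big|\frac{r(LZ)}{|v|^2}-1\Big|\Big\}.$$

Thus each pair is charged for its worst recalibration. For an invariant rule the supremum has no effect. As a supremum of a Borel family, $\ell$ is universally measurable. With $\mathcal U=\{u\in\mathbb R^d:1\le|u|\le2\}$, define

$$\mathcal E_p(h,K)=\inf_r\ \sup_{f\in\mathcal F}\ \|\ell(f,h\,\cdot)\|_{L^p(\mathcal U)},\qquad1\le p\le\infty,$$

where $p=\infty$ means the pointwise supremum. The rule may depend on $f_0,\delta,p,h$ and $K$.

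**Normal Hessians.** For $n\in\mathbb R^q$, let $H_n$ be the Hessian of $(0,n)\cdot f_0$ at the origin. We call $f_0$ *fully curved* if $H_n$ is invertible for every $n\ne0$. This holds vacuously for $q=0$. We call $f_0$ *regular* if $0$ is a regular value of

$$(n,u)\mapsto H_nu\quad\text{on } S^{q-1}\times(\mathbb R^d\setminus\{0\}).$$

For nonzero $n$ and $u$, the map $H\mapsto H_nu$ is onto. Parametric transversality and compactness therefore show that regularity holds on an open set of Hessians of full measure. A regular map that is not fully curved has $q\ge2$.

**The ridge rule.** For $\lambda>0$ put $\rho_\lambda=2\Delta^T(C+C'+\lambda I)^{-1}\Delta$. The limit $\rho=\lim_{\lambda\downarrow0}\rho_\lambda\in[0,\infty]$ extends (1). Define

$$r_K=\inf_{\lambda>0}\,(1+K^2\lambda)\rho_\lambda\quad(K<\infty),\qquad r_\infty=\rho.\tag{2}$$

**Theorem 2.1.** *Fix $f_0$, a sufficiently small $\delta>0$, and $p$. Put*

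$$\kappa=\min(K,1/h),\qquad k=\max(0,\,2d+1-D).$$

*The following hold for all sufficiently small $h$ and all $2\le K\le\infty$, with constants independent of $h$ and $K$.*

*(a) If $f_0$ is fully curved, then $\mathcal E_p\asymp h^2$.*

*(b) If $f_0$ is not fully curved, then $\mathcal E_\infty\asymp\kappa^2h^2$. If in addition $f_0$ is regular or $D>2d$, then for $p<\infty$*

$$\mathcal E_p\asymp\begin{cases}h^2\kappa^{2-k/p},&k<2p,\\ h^2(\log\kappa)^{1/p},&k=2p,\\ h^2,&k>2p.\end{cases}\tag{3}$$

*In each case the rule $r_K$ attains the stated order.*

The Radon–Hurwitz number is $\operatorname{rh}(2^{4i+j}m)=8i+2^j$, where $m$ is odd and $0\le j\le3$. Set $\operatorname{rh}(d/2)=0$ for odd $d$. By [8], the largest dimension of a real vector space of real symmetric $d\times d$ matrices whose nonzero members are all invertible is $\operatorname{rh}(d/2)+1$. Any such space is realized by the graph of a quadratic map. This gives the following consequence.

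**Corollary 2.2.** *If $D-d\le\operatorname{rh}(d/2)+1$, there is a neighborhood $\mathcal F$ on which the invariant rule $\rho$ has uniform relative error $O(h^2)$. If $D-d>\operatorname{rh}(d/2)+1$, then on every neighborhood $\mathcal F$ the worst-case relative error of every invariant rule stays bounded away from zero as $h\to0$.*

## 3. Upper bounds

### 3.1. The missing term in the distance formula

Write $v=hu$ with $u\in\mathcal U$, and define $E$ and $t$ by

$$J'=J+hE,\qquad \bar J=J+\tfrac h2E,\qquad \Delta=h\bar Ju+h^3t.\tag{4}$$

Split $E=\binom AS$ and $t=\binom\sigma\tau$ into their first $d$ and last $q$ rows. Taylor's formula gives

$$E=\nabla^2f(0)[u,\cdot]+O(h),\qquad t=O(1).$$

The data and the error depend only on $\omega=(u,E,t)$, so we also write $Z(\omega)$ and $\ell(\omega)$. All estimates below are uniform for bounded $\omega$. Put $s=\min_{|n|=1}|S^Tn|$, with $s=\infty$ when $q=0$.

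We use the least squares identity

$$\rho_\lambda=2\min\{|a|^2+|b|^2+|z|^2/\lambda:\ Ja+J'b+z=\Delta\}.\tag{5}$$

It also holds for $\rho$, with $z=0$ and $\min\emptyset=\infty$. In particular, $\rho$ is invariant.

**Lemma 3.1.** *Suppose $s>0$, and let $m=|S^+\tau|$, where $S^+$ is the pseudo-inverse ($m=0$ if $q=0$). For small $h$,*

$$h^{-2}\rho=|u|^2+4h^2m^2+O\big(h^2(1+m+hm^2)\big).$$

*Proof.* By (4), the solutions of $Ja+J'b=\Delta/h$ are exactly

$$b=\tfrac12u+w,\qquad a=\tfrac12u-w+h^2\sigma-hAw,\qquad Sw=h\tau.\tag{6}$$

They satisfy

$$2(|a|^2+|b|^2)=|u|^2+4|w|^2+O(h^2+h|w|+h|w|^2).$$

The smallest admissible $|w|$ is $hm$, which gives the upper bound. For the lower bound, let $c$ be the implied constant and put $g(x)=(4-ch)x^2-chx$. For $x\ge hm$ and small $h$,

$$g(x)-g(hm)\ge3(x-hm)^2-ch(x-hm)\ge-c^2h^2/12.\qquad\square$$

### 3.2. The error of the ridge rule

**Proposition 3.2.** *For every admissible $L$ we have $r_K(LZ)\ge(1-O(h^2))|v|^2$. Moreover, the error of $r_K$ satisfies*

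$$\ell\lesssim h^2\min(\kappa^2,\,1+s^{-2}).\tag{7}$$

*Proof.* Let $K<\infty$. Since $K^{-2}I\preceq L^{-1}L^{-T}\preceq K^2I$,

$$\rho_{K^2\lambda}(Z)\le\rho_\lambda(LZ)\le\rho_{\lambda/K^2}(Z).$$

Let $Z_1$ be the data of the first $d$ channels. Dropping the last $q$ constraints in (5) lowers the minimum, and the sum of the two covariances in $Z_1$ is at least $I$. Hence

$$(1+K^2\lambda)\rho_{K^2\lambda}(Z)\ge(1+K^2\lambda)\rho_{K^2\lambda}(Z_1)\ge\rho(Z_1).$$

Lemma 3.1 with $q=0$ gives $\rho(Z_1)=(1+O(h^2))|v|^2$. This proves the lower estimate.

Letting $\lambda\downarrow0$ gives $r_K(LZ)\le\rho(Z)$, so Lemma 3.1 yields $\ell\lesssim h^2(1+s^{-2})$. If $Kh\le1$, take $\lambda=h^2$ and use $a=b=v/2$, $z=h^3t$ in (5). Then

$$r_K(LZ)\le(1+K^2h^2)\big(|v|^2+2K^2h^4|t|^2\big),$$

so $\ell\lesssim K^2h^2$. If $Kh>1$, then $\ell\le1=\kappa^2h^2$. For $K=\infty$, use $\rho(Z)\ge\rho(Z_1)$, Lemma 3.1 and $\ell\le1$. $\square$

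If $f_0$ is fully curved and $\delta,h$ are small, then $s\gtrsim1$. Thus (7) proves the upper bounds of Theorem 2.1 in case (a), for $p=\infty$, and for $D>2d$.

Now let $f_0$ be regular and $2\le q\le d$, so that $k=d-q+1$. Write $H^f$ for the normal Hessians of $f$. For small $\delta$, the maps $(n,u)\mapsto H^f_nu$ are uniformly submersive near their zero sets in $S^{q-1}\times\mathcal U$. The set where $|H_n^fu|\lesssim\theta$ therefore has measure $O(\theta^d)$.

Suppose that $h\le\theta\le1$ and that $s\le\theta$ at $u$. Since $S^Tn=H_n^fu+O(h)$, the section of that set over $u$ contains a spherical cap of measure $\gtrsim\theta^{q-1}$. Fubini's theorem gives

$$|\{u\in\mathcal U:s\le\theta\}|\lesssim\theta^k.$$

Together with (7), this implies

$$\int_{\mathcal U}\ell^p\lesssim h^{2p}\sum_{\substack{1/\kappa\le\theta\le1\\ \theta\text{ dyadic}}}\theta^{k-2p},\tag{8}$$

which is the upper bound in (3). This section used only that $\nabla^2f(0)$ is close to $\nabla^2f_0(0)$ and that $\nabla^3f$ is bounded.

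**Comparison with truncation.** Take $f(x)=(x,x^2/2)$, $L=\operatorname{diag}(1/K,K)$ and $v=h=K^{-2}$. Up to a common factor, the recalibrated tangent vectors are $(1,0)$ and $(1,1)$, and the chord is $v(1,\frac12)$. The formula of [1,4] returns $\frac{25}{32}v^2$. Formula (1), with its inverse truncated to rank one, returns $(\frac12+\frac1{\sqrt5})v^2$. Neither relative error tends to zero as $K\to\infty$, while that of $r_K$ is $O(h^2)$. Appending zero channels changes neither number, and the error of $r_K$ is then still $O(h)$.

## 4. Lower bounds

### 4.1. Two reductions

Fix an arbitrary rule. Call $\omega$ and $\tilde\omega$ *confusable* if $Z(\tilde\omega)=MZ(\omega)$ for some $M$ with $\|M\|,\|M^{-1}\|\le K^2$.

**Lemma 4.1.** *Confusable configurations satisfy $\ell(\omega)+\ell(\tilde\omega)\ge\frac14\big||\tilde u|^2-|u|^2\big|$.*

*Proof.* Let $M=O|M|$ be the polar decomposition. The recalibrations $L=|M|^{1/2}$ and $\tilde L=|M|^{-1/2}O^T$ are admissible, and $LZ(\omega)=\tilde LZ(\tilde\omega)$. The rule returns the same value on these data. The claim follows from the triangle inequality and $1\le|u|^2,|\tilde u|^2\le4$. $\square$

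For $|u_0|=3/2$, put

$$\omega_0=(u_0,E_0,t_0)=\big(u_0,\ \nabla^2f_0(0)[u_0,\cdot],\ -\tfrac1{12}\nabla^3f_0(0)[u_0,u_0,u_0]\big).$$

**Lemma 4.2.** *There is an open ball $\Omega$ centered at $\omega_0$, independent of $h$, $K$ and the rule, such that for small $h$*

$$\sup_{f\in\mathcal F}\|\ell(f,h\,\cdot)\|_{L^p(\mathcal U)}\gtrsim\|\ell\|_{L^p(\Omega)}.$$

*Proof.* The pair $(E,t)$ of $f_0$ tends to $(E_0,t_0)$ as $(h,u)\to(0,u_0)$. Let $V$ be the space of maps $g=g_2+g_3$, with $g_j$ a homogeneous polynomial map of degree $j$. Adding $g$ to $f_0$ changes $(E,t)$ by

$$\Gamma_{h,u}g=\big(\nabla g_2(u)+h\nabla g_3(u),\ -\tfrac12g_3(u)\big).$$

The map $\Gamma_{0,u_0}$ is onto. Choose $V=V_1\oplus V_2$ so that it is an isomorphism on $V_1$. The same then holds, uniformly, for nearby $(h,u)$.

Draw $g$ uniformly from the product of a small ball in $V_1$ and a much smaller ball in $V_2$, so that $f_0+g\in\mathcal F$. Conditionally on the second component, $(E,t)$ is uniform on a bounded ellipsoid containing a fixed ball around $(E_0,t_0)$. Its density on that ball is therefore bounded below, uniformly for $(h,u)$ near $(0,u_0)$. Averaging $\int\ell^p\,du$ over $g$ proves the claim for finite $p$. Every point of $\Omega$ is realized by some $g$, which proves it for $p=\infty$. $\square$

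We use these lemmas as follows. Suppose an injection $\omega\mapsto\tilde\omega$ from $\Omega'\subset\Omega$ into $\Omega$ does not decrease volume, pairs confusable configurations, and increases $|u|^2$ by at least $\eta$. Then the integral of $\ell^p$ over the union of $\Omega'$ and its image is $\gtrsim\eta^p|\Omega'|$. Below, $\gamma>0$ is a small fixed constant.

### 4.2. Stretching and shearing

The map

$$(u,E,t)\mapsto\big((1+\gamma h^2)u,\ E,\ t-\gamma\bar Ju\big)$$

leaves the data unchanged and sends the concentric half of $\Omega$ into $\Omega$. Hence $\mathcal E_p\gtrsim h^2$ always. This completes the proof of (a).

Suppose from now on that $f_0$ is not fully curved. Choose $u_0$ in the kernel of some $H_n$ with $n\ne0$, so that the lower block $S_0$ of $E_0$ is not onto.

Consider $\omega\in\Omega$ for which a unit vector $n$ satisfies $S^Tn=0$ and $n\cdot\tau\gtrsim1$. With $\nu=(0,n)$ we have $\nu^TJ=\nu^TJ'=0$ and $\nu\cdot\Delta=h^3\,n\cdot\tau$. Define

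$$M=I+\frac{\gamma\kappa^2}{n\cdot\tau}(\bar Ju)\nu^T,\qquad \tilde\omega=\big((1+\gamma\kappa^2h^2)u,\,E,\,t\big).$$

Then $MJ=J$, $MJ'=J'$ and $MZ(\omega)=Z(\tilde\omega)$. Also $(M-I)^2=0$, so

$$\|M^{\pm1}\|\le1+O(\gamma\kappa^2)\le K^2.$$

Thus $\omega$ and $\tilde\omega$ are confusable. Since $\kappa h\le1$, they differ by $O(\gamma)$.

One such $\omega$ is obtained from $\omega_0$ by perturbing $\tau$ if necessary. This proves $\mathcal E_\infty\gtrsim\kappa^2h^2$. If $D>2d$, there is a fixed ball in $\Omega$ on which $S$ is injective and $\tau$ stays away from its range. The construction applies throughout that ball and gives $\mathcal E_p\gtrsim\kappa^2h^2$ for every $p$.

### 4.3. Rotating the two tangent planes

For $D\le2d$ the shear is available only on a null set. Off that set, we rotate the two tangent planes within themselves by slightly different angles. This preserves both covariances and moves the chord.

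**Lemma 4.3.** *Let $2\le q\le d$, with $u_0$ as above. There are constants $c_1,\theta_0>0$ with the following property. If $h$ is small and $c_1/\kappa\le\theta\le\theta_0$, there are a set*

$$\Omega_\theta\subset\Omega\cap\{\theta/2<s\le\theta\},\qquad|\Omega_\theta|\gtrsim\theta^k,$$

*and a volume-preserving injection $\omega\mapsto\tilde\omega$ of $\Omega_\theta$ into $\Omega$. The injection fixes $E$, pairs confusable configurations, and satisfies $|\tilde u|^2-|u|^2\gtrsim h^2/\theta^2$.*

The proof is in Appendix A. The injection preserves $s$, so different dyadic values of $\theta$ involve disjoint parts of $\Omega$. Including the bound from stretching, we obtain

$$\int_\Omega\ell^p\gtrsim h^{2p}\Big(1+\sum_{\substack{c_1/\kappa\le\theta\le\theta_0\\ \theta\text{ dyadic}}}\theta^{k-2p}\Big).$$

This has the same order as (8), and Theorem 2.1 is proved.

## 5. Accuracy of the independent components

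### 5.1. The kernel of the distance formula

Let $X\subset\mathbb R^d$ be a closed box with a smooth positive product density $\mu=\prod_i\mu_i(x_i)$. A symmetric kernel $W\ge0$ defines the Markov operator

$$P\varphi(x)=\frac{\int_XW(x,x')\varphi(x')\mu(x')\,dx'}{\int_XW(x,x')\mu(x')\,dx'}.$$

For the ideal kernel $W_0=\exp(-|x-x'|^2/2\varepsilon)$, the operator $P_0$ is a tensor product. The independent components are those of its eigenfunctions that come from the first nontrivial eigenfunction of one factor. Each depends on a single source. Eqs. (16)–(18) of [2] compare this ideal kernel with $W=\exp(-\rho/2\varepsilon)$.

**Theorem 5.1.** *Let $D\le2d$, let $f_0$ be regular, and let $X$ be a sufficiently small box around $0$. Form $W=\exp(-\rho/2\varepsilon)$ from $Lf_0$, for any invertible $L$. Fix $\Lambda\ge1$. Suppose that $P_0$ has a simple eigenvalue $1-\varepsilon\lambda$, with $\lambda\le\Lambda$, at distance at least $\varepsilon/\Lambda$ from the rest of its spectrum. Let $\varphi_0$ be its unit eigenfunction. For small $\varepsilon$, the operator $P$ has an eigenfunction within $O(\operatorname{err}(\varepsilon))$ of $\varphi_0$ in $L^2(X)$, where*

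$$\operatorname{err}(\varepsilon)=\begin{cases}\varepsilon,&\text{if $f_0$ is fully curved or }D\le2d-2,\\ \varepsilon\log(1/\varepsilon),&\text{otherwise, if }D=2d-1,\\ \sqrt\varepsilon,&\text{otherwise, if }D=2d.\end{cases}$$

The proof is in Appendix B.

### 5.2. A synthetic example

The main experiment in [2] has $d=2$ and $D=4$. In these dimensions the map $(x_1,x_2,x_1^2-x_2^2,2x_1x_2)$ is fully curved. For an example of the other kind, put $\xi_1=(x_1+x_2)/\sqrt2$, $\xi_2=(x_1-x_2)/\sqrt2$ and

$$f(x)=\big(x_1,\ x_2,\ \tfrac12\xi_1^2+\xi_2^3,\ \tfrac12\xi_2^2\big).\tag{9}$$

This map is smooth and bi-Lipschitz on every box. In the rotated coordinates $H_nu=(n_1u_1,n_2u_2)$, so it is regular but not fully curved.

Let $(v_1,v_2)$ be the rotated coordinates of $x'-x$, with $v_1v_2\ne0$. The equation $\Delta=\nabla f(x)a+\nabla f(x')b$ has a unique solution. Its first two rows give $a=v/2-w$ and $b=v/2+w$. The fourth gives $w_2=0$, and the third gives $v_1w_1=-v_2^3/2$. Hence

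$$4|a|^2=v_2^2+\Big(v_1+\frac{v_2^3}{v_1}\Big)^2,\qquad4|b|^2=v_2^2+\Big(v_1-\frac{v_2^3}{v_1}\Big)^2,\qquad\rho=|v|^2+\frac{v_2^6}{v_1^2}.\tag{10}$$

The remainder in (1) is therefore unbounded in every neighborhood of the diagonal.

Could another invariant kernel do better? Apply the recalibration $[\nabla f(x)\ \ \nabla f(x')]^{-1}$, followed by a rotation in each block. This shows that every invariant function of the data depends only on $|a|$ and $|b|$. We therefore consider all kernels

$$W=\phi\big(4|a|^2/\varepsilon,\ 4|b|^2/\varepsilon\big),\tag{11}$$

where the fixed profile $\phi\ge0$ is symmetric, smooth on $[0,\infty)^2$, rapidly decreasing together with its derivatives, and not identically zero on the diagonal. The kernel of Theorem 5.1 has $\phi(r,r')=e^{-(r+r')/4}$.

**Theorem 5.2.** *Take the map (9), any box $X$, and sources for which neither $\log\mu_1$ nor $\log\mu_2$ is affine. Take any kernel (11). Suppose that along a sequence $\varepsilon\to0$, eigenfunctions $\varphi_\varepsilon$ of $P$ converge in $L^2(X)$ to a nonconstant function. Then, for $i=1,2$,*

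$$\liminf_{\varepsilon\to0}\ \varepsilon^{-1/2}\inf_g\|\varphi_\varepsilon-g(x_i)\|_{L^2(X)}>0.$$

The proof is in Appendix C. Truncated Gaussian sources satisfy the hypothesis. Since $g$ is arbitrary, no re-parametrization of a single source removes this error.

## 6. Conclusion

We have determined the best order of accuracy of two-point distance estimates under linear recalibration. For a regular map that is not fully curved, the optimal mean errors are as follows.

| Number of channels | Recalibrations with $2\le K\le1/h$ | Invariant rules |
|---|---|---|
| $D\le2d-2$ | $h^2$ | $h^2$ |
| $D=2d-1$ | $h^2\log K$ | $h^2\log(1/h)$ |
| $D=2d$ | $Kh^2$ | $h$ |
| $D\ge2d+1$ | $K^2h^2$ | $1$ |

Thus formula (1) has optimal order among invariant rules, including in the dimensions where its stated remainder fails. Any improvement needs further information. A bound on the recalibration is one such piece of information, and the rule (2) uses it optimally. Additional observations are another. Our lower bounds do not cover procedures that use them, such as whitening a neighborhood or forming the product $A^TA$ of [2], which sums over the whole data set.

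## Appendix A. Proof for Lemma 4.3

We choose a neighborhood $\Omega'$, and then the constants $\gamma$, $\theta_0$ and $c_1\ge1$, in this order. Note that $h\le\theta$.

**The set.** Since $S_0$ is not onto and $q\ge2$, there is a point $\omega_*\in\Omega$ with $\operatorname{rank}S_*=q-1$, $S_*u_*\ne0$ and $n_*\cdot\tau_*>0$. Here $n_*$ is a unit vector with $S_*^Tn_*=0$.

For $S$ near $S_*$ with $s>0$, choose unit singular vectors with $Se_1=sn$ and $S^Tn=se_1$, where $n$ is near $n_*$. The other $q-1$ singular values are bounded below. Let $e_2$ be the normalized projection of $u_*$ onto the span of their right singular vectors. On a small neighborhood $\Omega'$ of $\omega_*$ with closure in $\Omega$,

$$n\cdot\tau\gtrsim1,\qquad e_2\cdot u\gtrsim1,\qquad S^+\tau=\frac{n\cdot\tau}{s}e_1+O(1),\tag{A.1}$$

and the last remainder is orthogonal to $e_1$.

Set $\Omega_\theta=\Omega'\cap\{\theta/2<s\le\theta\}$. The number $s$ is the Frobenius distance from $S$ to the matrices of rank at most $q-1$. Near $S_*$ these form a smooth manifold of codimension $d-q+1=k$. Normal coordinates give $|\Omega_\theta|\gtrsim\theta^k$.

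**Coordinates for the chord.** Fix $E$ and $\sigma$. The map

$$(u,\tau)\mapsto y=\Delta/h=\big((I+\tfrac h2A)u+h^2\sigma,\ \tfrac h2Su+h^2\tau\big)\tag{A.2}$$

is an affine bijection onto $\mathbb R^D$. Put $F=I+hA$ and $N=\ker S$. By Gram–Schmidt, choose an orthogonal $Q=I+O(h)$ with $QN=FN$, measurably in $E$. Set $J_1=JQ$, so that $J_1J_1^T=C$.

Every vector has the form $J_1a+J'b$. If $J_1a+J'b=0$, then $Sb=0$ and $Qa=-Fb$, so $a,b\in N$. The plane $\Pi=\operatorname{span}(e_1,e_2)$ is orthogonal to $N$. Therefore

$$\mathbb R^D=J_1\Pi\oplus J'\Pi\oplus(J_1\Pi^\perp+J'\Pi^\perp),\tag{A.3}$$

and the projections $a_\Pi,b_\Pi$ are linear coordinates on the first two summands. Put $\alpha_i=e_i\cdot(a+b)$ and $\beta_i=e_i\cdot(b-a)$.

For the vector $y$ in (A.2), formula (6) allows us to take $b=u/2+w$ and $a=u/2-w+O(h)$, with $w=hS^+\tau$. By (A.1), for small $\theta_0$,

$$|\alpha|\lesssim1,\qquad\alpha_2\gtrsim1,\qquad\beta_1\asymp h/\theta,\qquad\beta_2=O(h),\qquad|b_\Pi|\gtrsim1.\tag{A.4}$$

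**The flow.** Keep the third component in (A.3) fixed, and run for time $\gamma$ the system

$$\dot\alpha_1=\alpha_1\alpha_2-\beta_1\beta_2,\qquad\dot\alpha_2=\beta_1^2-\alpha_1^2,\qquad\dot\beta_1=\alpha_1\beta_2-\alpha_2\beta_1,\qquad\dot\beta_2=0.$$

This vector field is a cross product of two gradients, as in Nambu mechanics [11]. Direct differentiation shows that it has zero divergence and conserves $|\alpha|^2+|\beta|^2$ and $\alpha\cdot\beta$. Its flow is therefore global, preserves volume, and conserves $|a_\Pi|$ and $|b_\Pi|$. Through (A.2) it defines a volume-preserving injection $\omega\mapsto\tilde\omega$ that fixes $E$ and $\sigma$.

The speed is bounded on the trajectories starting from (A.4). For small $\gamma$ and $\theta_0$, we therefore have $\alpha_2\gtrsim1$ and $-\dot\beta_1\asymp h/\theta$ throughout. Hence $\tilde y=y+J_1a'+J'b'$, where

$$a',b'\in\Pi,\qquad|a'|+|b'|\lesssim\gamma,\qquad b'-a'=-\zeta e_1,\qquad\zeta\asymp\gamma h/\theta.$$

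The upper block of (A.2) gives $\tilde u-u=a'+b'+O(\gamma h)$. The lower block then gives

$$\tilde\tau-\tau=h^{-1}S\big(b'-\tfrac12(\tilde u-u)\big)=-\frac{\zeta s}{2h}\,n+Sz,\qquad|z|\lesssim\gamma.$$

Thus $\tilde\omega-\omega=O(\gamma)$. For small $\gamma$ we have $\tilde\omega\in\Omega$ and $n\cdot\tilde\tau>0$. Since $|S^Tn|\le\theta$, for small $\theta_0$ we also have

$$n\cdot\tau-n\cdot\tilde\tau\asymp\gamma.\tag{A.5}$$

**Confusability.** Choose rotations $R,R'$ of $\Pi$, extended by the identity on $\Pi^\perp$, with $Ra_\Pi=a_\Pi+a'$ and $R'b_\Pi=b_\Pi+b'$. By (A.3), the conditions $MJ_1=J_1R$ and $MJ'=J'R'$ define an invertible matrix $M$. It preserves $C$ and $C'$ and sends $y$ to $\tilde y$. So $Z(\tilde\omega)=MZ(\omega)$.

The difference of two planar rotations is a multiple of a rotation, and

$$(R-R')b_\Pi=R(b_\Pi-a_\Pi)+(a_\Pi+a')-(b_\Pi+b')=O(h/\theta).$$

It follows that $\|R-R'\|\lesssim h/\theta$.

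Let $(z_1,z_2)\in\mathbb R^d\times\mathbb R^q$ be any unit vector. It equals $J_1\hat a+J'\hat b$, where

$$\hat b=S^+z_2/h=O\big(1/(h\theta)\big),\qquad\hat a=Q^T(z_1-F\hat b)=-\hat b+O(1/\theta).$$

Since $J'-J_1=O(h)$, its image under $M$ is

$$J_1(R'-R)\hat b+O(1/\theta)=O(\theta^{-2}).$$

The same argument with $R^T,R'^T$ bounds $M^{-1}$. For large $c_1$ we obtain $\|M^{\pm1}\|\le K^2$.

**Change of length.** The invariant $\rho$ has the same value at $\omega$ and $\tilde\omega$. Lemma 3.1, (A.1) and (A.5) give

$$|\tilde u|^2-|u|^2=\frac{4h^2}{s^2}\big((n\cdot\tau)^2-(n\cdot\tilde\tau)^2\big)+O(h^2/\theta)\gtrsim\frac{\gamma h^2}{\theta^2},$$

provided $\theta_0$ is small compared with $\gamma$. $\square$

## Appendix B. Proof for Theorem 5.1

Let $\ell(x,x')$ be the truncated relative error of $\rho$. It is symmetric. Since $X$ is small, Section 3 applies uniformly at each $x\in X$ after a linear normalization. In particular $\rho\ge|x-x'|^2/2$, and the mean value theorem gives

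$$|W-W_0|\lesssim\ell\,e^{-|x-x'|^2/8\varepsilon}\lesssim\ell\sum_je^{-4^j/32}\,\mathbf 1_{|x-x'|\le h_j}.\tag{B.1}$$

Here $h_j=2^j\sqrt\varepsilon$, and $j$ runs from $0$ until $h_j$ first exceeds $\operatorname{diam}X$. Summing the upper bounds for $p=1$, $K=\infty$ over dyadic shells gives

$$\int_{X\cap B(x,h_j)}\ell(x,x')\,dx'\lesssim h_j^d\,4^j\operatorname{err}(\varepsilon).\tag{B.2}$$

Define $G_h(\varphi)=\iint_{|x-x'|\le h}(\varphi(x)-\varphi(x'))^2$, with integration over $X\times X$. Inserting the midpoint shows that $G_{2h}\le2^{d+2}G_h$. For $|x-x'|\le h_j$, we also have

$$(\varphi(x)-\varphi(x'))^2\lesssim h_j^{-d}\int_{X\cap B(x,h_j)}\big[(\varphi(x)-\varphi(z))^2+(\varphi(x')-\varphi(z))^2\big]dz.$$

Multiply by $\ell$ and integrate. Applying (B.2) in $x'$ to the first term and in $x$ to the second gives

$$\iint_{|x-x'|\le h_j}\ell\,(\varphi(x)-\varphi(x'))^2\lesssim4^j\operatorname{err}(\varepsilon)\,G_{2h_j}\lesssim2^{(d+4)j}\operatorname{err}(\varepsilon)\,G_{\sqrt\varepsilon}.\tag{B.3}$$

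Introduce the quadratic forms

$$\mathcal M(\varphi)=\iint W\varphi(x)^2\,d\mu\,d\mu,\qquad\mathcal D(\varphi)=\tfrac12\iint W(\varphi(x)-\varphi(x'))^2\,d\mu\,d\mu,$$

and $\mathcal B=\mathcal M+\mathcal D/\varepsilon$. A subscript $0$ refers to $W_0$. We have $G_{\sqrt\varepsilon}\lesssim\mathcal D_0$ and $\mathcal M_0\asymp\varepsilon^{d/2}\|\cdot\|_{L^2}^2$. Thus (B.1)–(B.3) imply

$$|\mathcal M-\mathcal M_0|\lesssim\operatorname{err}(\varepsilon)\mathcal M_0,\qquad|\mathcal B-\mathcal B_0|\lesssim\operatorname{err}(\varepsilon)\mathcal B_0.$$

The operator $T=(I+(I-P)/\varepsilon)^{-1}$ is characterized by $\mathcal B(T\varphi,\chi)=\mathcal M(\varphi,\chi)$. Hence $\|T-T_0\|\lesssim\operatorname{err}(\varepsilon)$ in the Hilbert norm defined by $\mathcal B_0$. In that norm $T_0$ is self-adjoint, and its simple eigenvalue $1/(1+\lambda)$ has a gap bounded below in terms of $\Lambda$.

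Integrating the resolvents around this eigenvalue gives spectral projections of $T$ and $T_0$ that differ by $O(\operatorname{err}(\varepsilon))$. Both therefore have rank one. Apply the projection of $T$ to $\varphi_0$. Since $\mathcal M_0\le\mathcal B_0$ and $\mathcal B_0(\varphi_0)=(1+\lambda)\mathcal M_0(\varphi_0)$, the result is the required eigenfunction. $\square$

## Appendix C. Proof for Theorem 5.2

**Moments.** In rotated coordinates put $v=\sqrt\varepsilon z$ and $\eta=\sqrt\varepsilon|z_2|^3$. By (10) and the symmetry of $\phi$,

$$W=\phi\big(z_2^2+(z_1+\eta/z_1)^2,\ z_2^2+(z_1-\eta/z_1)^2\big).$$

This function is even in each coordinate. It decreases rapidly in $z$, uniformly in $\varepsilon$, because the two arguments sum to at least $2|z|^2$.

We use the classical Cauchy–Schlömilch substitution $y=z_1-\eta/z_1$. For $\eta>0$, the two increasing inverse branches satisfy $z_++z_-=y$ and $z_+^3+z_-^3=y^3+3\eta y$. Differentiating shows that $dz_1$ is carried to $dy$, and $z_1^2\,dz_1$ to $(y^2+\eta)\,dy$.

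Put $r=y^2+z_2^2$ and $\psi(r)=\phi(r,r)$. Then

$$W=\phi(r+4\eta,r)=\psi(r)+2\eta\psi'(r)+O(\varepsilon),$$

with a rapidly decreasing remainder. Let $m_0=\int W\,dz$ and $m_i=\int z_i^2W\,dz$. These moments are bounded, and $m_0$ has a positive limit. Integration by parts gives

$$m_1-m_2=\iint\eta\,\big(1+y\partial_y-z_2\partial_{z_2}\big)\psi(r)\,dy\,dz_2+O(\varepsilon)=4c_\phi\sqrt\varepsilon+O(\varepsilon),$$

where $c_\phi=\int|z_2|^3\psi(|z|^2)\,dz>0$. Let $\Sigma$ be half the second-moment matrix in the source coordinates $x$. Its off-diagonal entry is

$$\Sigma_{12}=(m_1-m_2)/4=c_\phi\sqrt\varepsilon+O(\varepsilon).\tag{C.1}$$

**The eigenvalue equation.** Write $P\varphi_\varepsilon=(1-\varepsilon\lambda_\varepsilon)\varphi_\varepsilon$. Let $\chi$ be smooth and compactly supported in the interior of $X$. By the symmetry of $W$,

$$\iint W\varphi_\varepsilon(x)\big[\chi(x')-\chi(x)+\varepsilon\lambda_\varepsilon\chi(x)\big]\mu(x)\mu(x')\,dx'\,dx=0.$$

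Expand the smooth factors in $x'-x$. Odd moments vanish, and boundary contributions are negligible by rapid decrease. Dividing by $\varepsilon^2$ gives

$$\int_X\varphi_\varepsilon\big[\nabla\cdot(\mu^2\Sigma\nabla\chi)+\lambda_\varepsilon m_0\mu^2\chi\big]dx=O\big(\varepsilon(1+|\lambda_\varepsilon|)\big).\tag{C.2}$$

Let $\varphi$ be the limit of $\varphi_\varepsilon$. Choosing $\chi$ with $\int\varphi\mu^2\chi\ne0$ shows that $\lambda_\varepsilon$ is bounded.

**Mixing of the sources.** Suppose that, along a subsequence, $\varphi_\varepsilon=g_\varepsilon(x_1)+o(\sqrt\varepsilon)$ in $L^2$. Then $\varphi=g(x_1)$ and $g_\varepsilon\to g$. In (C.2) take

$$\chi=\mu^{-2}\chi_1(x_1)\chi_2'(x_2),$$

with $\chi_1,\chi_2$ smooth and compactly supported in the open sides of the box. Put $U=2\log\mu_2$. The integral of the bracket in (C.2) over $x_2$ equals $\Sigma_{12}\,\chi_1'(x_1)\int\chi_2U''$, because every other term is a derivative in $x_2$. Hence

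$$\Sigma_{12}\Big(\int\chi_2U''\Big)\Big(\int g_\varepsilon\chi_1'\Big)=o(\sqrt\varepsilon).$$

Since $U$ is not affine, we can choose $\chi_2$ to make the first integral nonzero. By (C.1), $\int g\chi_1'=0$ for every $\chi_1$. So $g$ is constant, a contradiction. Exchanging the coordinates in this last step proves the case $i=2$. $\square$
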